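# The Price of Inverse-Probability Reweighting in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic device scheduling keeps over-the-air federated learning (FL) unbiased by dividing each uploaded gradient by its scheduling probability. This reweighting is optimal when one device is scheduled or when only channel noise counts, and it is within a factor of two of optimal on a noiseless channel. We ask what it costs in general. With at most $K$ devices per round, we compare the best inverse-probability rule with the best unbiased linear rule, measuring the aggregation error for the least favorable gradient directions. We prove that the largest ratio of the two errors, over all networks, is
$$\frac{1+\sqrt K}{2}+O(K^{-1/2}).$$
The loss occurs even with identical channels. It is avoided by serving devices with weak signals in occasional bursts, during which the remaining devices are amplified to compensate for those displaced. We turn this idea into a polynomial-time scheduler whose error is within an absolute constant factor of the minimax error on every instance.

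## I. Introduction

In federated learning (FL), a server trains a model by repeatedly aggregating gradients computed at the devices [1]. Over-the-air computation (AirComp) performs this aggregation in the wireless channel itself [2], [3]. Since the signals must be aligned under individual power limits, the receiver noise is amplified according to the largest ratio of aggregation weight to channel gain among the scheduled devices.

Sun *et al.* [4] introduced PO-FL, in which devices are scheduled at random and each gradient is divided by its scheduling probability. Their convergence bounds depend on the scheduler through a weighted sum of the *communication distortion* and the *global update variance*. They minimized this sum for one scheduled device and proposed a heuristic for several. The reweighting itself, which is the Horvitz–Thompson estimator [5], was taken as given.

Earlier results support that choice. It underlies importance-aware scheduling in digital FL [6], [7] and variance-optimal fixed-size sampling [8]. Barnes *et al.* [9] proved it optimal for unbiased sparsification under separable or permutation-invariant convex losses, the latter among nonnegative sparsifications. Aronow and Lopatto [10] proved it minimax among unbiased estimators of a sum of centered bounded terms, under a budget on the expected sample size. Sample-dependent weights are classical [11], and classical designs can miss sharp covariance bounds [12]. None of these works treats the sum of a variance and a channel-weighted maximum that arises in AirComp.

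On the wireless side, later studies have optimized inclusion probabilities [13], traded bias against variance [14], selected devices deterministically for non-coherent reception [15], or removed bias across rounds [16]. To our knowledge, it has not been asked whether inverse-probability reweighting is the right way to make a round of AirComp unbiased. We also know of no multi-device scheduler with a guarantee against all unbiased linear rules for the objective of [4].

This paper addresses both points:

- We determine the worst-case price of inverse-probability reweighting, including its constant term. The lower bound holds for every choice of scheduling probabilities and every correlation between scheduling decisions.
- We characterize the minimax error of every instance up to absolute constants, both with and without the restriction to inverse-probability weights.
- We give a polynomial-time *burst scheduler* that attains the unrestricted minimax error up to an absolute constant.

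Section II sets up the model. Section III determines the price, and Section IV develops the scheduler. Section V evaluates the bounds, and Section VI concludes.

*Notations:* For a device set $\mathcal A$, we write $a(\mathcal A)=\sum_{i\in\mathcal A}a_i$, and likewise $b(\mathcal A)$. The indicator of an event $\mathcal E$ is $1_{\mathcal E}$. Norms are Euclidean. We set $0/0=0$ and $x/0=\infty$ for $x>0$.

## II. System Model

### A. Over-the-Air Aggregation

Fix one communication round with $N$ devices, of which at most $K<N$ may transmit. Device $i$ has data share $\rho_i$, gradient $\mathbf g_i\in\mathbb R^D$ and channel $h_i$. The server wants $\sum_i\mathbf x_i$, where $\mathbf x_i=\rho_i\mathbf g_i$. As in [4], it learns the channels and the norms $a_i=\|\mathbf x_i\|$ before scheduling.

A *rule* is a square-integrable random vector $W\in\mathbb R^N$ such that
$$\mathbb E W_i=1\ \text{ for all } i,\qquad |\mathcal S|\le K,\quad\text{where }\mathcal S=\{i:W_i\ne0\}.$$
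With the channel-inversion transceiver of [4, Lemma 1], the server obtains $\sum_iW_i\mathbf x_i$ plus conditionally centered noise of energy $T^2$, where
$$T=\max_i b_i|W_i|,\qquad b_i^2=\frac{D\sigma_z^2\tilde V_g\,\rho_i^2}{P|h_i|^2}.$$
Here $\sigma_z^2$ is the noise power, $P$ is the power limit, and $\tilde V_g$ is the schedule-independent normalization used in [4, Sec. IV]. An *instance* consists of arbitrary positive numbers $a_i,b_i$.

### B. Problem Formulation

The server does not know the gradient directions. For a device set $\mathcal A$, we therefore define
$$V_{\mathcal A}=\sup_{\|\mathbf x_i\|\le a_i}\mathbb E\Big\|\sum_{i\in\mathcal A}(W_i-1)\mathbf x_i\Big\|^2.$$
By convexity, requiring $\|\mathbf x_i\|=a_i$ gives the same value. Write $V$ for this quantity over all devices, and $\tau^2=\mathbb ET^2$. The *risk* of the rule is its worst-case mean square error,
$$R=V+\tau^2.$$
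The objective of [4, Problem (P1)] weights the two terms by a parameter $\alpha$. Up to a common factor, this replaces $b_i$ by $\sqrt\alpha\,b_i$, so our results cover every $\alpha$.

A rule is an *inverse-probability (IP) rule* if $W_i=1_{\{i\in\mathcal S\}}/p_i$ with $p_i=\Pr(i\in\mathcal S)$. This is the framework of [4, Sec. III-A], with an arbitrary law for $\mathcal S$. Let $R^\star$ and $R^{\rm IP}$ be the infima of the risk over all rules and over IP rules. The *price of inverse-probability reweighting* is
$$\Pi_K=\sup_{N,a,b}\frac{R^{\rm IP}}{R^\star}.$$

**Remark 1.** The sequential heuristic in [4, Sec. IV-B] divides by conditional draw probabilities and, as printed, is biased. For three identical devices and $K=2$, its two weights are $3/2$ and $1$, so $\mathbb EW_i=5/6$. We therefore compare with the best IP rule.

## III. The Price of Inverse-Probability Reweighting

### A. Basic Estimates

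We begin with a standard sampling fact.

**Lemma 1.** Let $p_i\in[0,1]$ and $\sum_ip_i\le n$, with $n$ an integer. One can efficiently draw a set $\mathcal S$ with $|\mathcal S|\le n$ and inclusion probabilities $p_i$ such that, for all vectors $\mathbf v_i$,
$$\mathbb E\Big\|\sum_i(1_{\{i\in\mathcal S\}}-p_i)\mathbf v_i\Big\|^2\le2\sum_ip_i(1-p_i)\|\mathbf v_i\|^2.$$

*Proof.* Add dummy items so that the probabilities sum to $n$. Pivotal sampling [17], [18] returns exactly $n$ items, with the prescribed marginals and nonpositive pairwise covariances. Its covariance matrix $\mathbf C$ has zero row sums. Hence $2\,\mathrm{diag}(\mathbf C)-\mathbf C$ is diagonally dominant, and so positive semidefinite. ∎

**Remark 2.** IP rules lose little in three extreme cases.

- If $K=1$, then $\mathbb E[W\mid\mathcal S]$ is an IP rule, and Jensen's inequality gives $\Pi_1=1$.
- If all $b_i=0$, every rule has $V\ge\sum_ia_i^2(1/p_i-1)$, by random signs and Cauchy–Schwarz. Lemma 1 then gives $R^{\rm IP}\le2R^\star$.
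- If all $a_i=0$, every rule has $\mathbb ET\ge t=\max\{b_{\max},\sum_ib_i/K\}$. The IP rule with $p_i=b_i/t$ is therefore optimal.

Order the devices so that $a_1\ge\dots\ge a_N$. Call $\mathcal H=\{1,\dots,K\}$ the *heavy* devices, and call the others, $\mathcal L$, the *light* devices. Put $A=a(\mathcal L)$ and $B=b(\mathcal L)$. The heavy device of *rank* $n$ has norm $c_n=a_{K+1-n}$, so $c_1\le\dots\le c_K$. Define
$$\Lambda(z)=\int_0^z c_{\lceil u\rceil}^2\,du,\qquad \Gamma(z)=\sum_{n\le z}c_n,\qquad \kappa=\frac{1+\sqrt K}{2}.$$
The function $\Lambda$ is convex on $[0,K]$, with $\Lambda(0)=0$.

For a given rule, let $Z=|\mathcal H\setminus\mathcal S|$ count the displaced heavy devices. The budget forces $|\mathcal S\cap\mathcal L|\le Z$. With $y_i=a_i(W_i-1)$ and $\lambda=1/(1+\sqrt K)$, set
$$Q=(1-\lambda)\sum_{i\in\mathcal H}y_i^2+\lambda\Big(\sum_{i\in\mathcal H}y_i\Big)^2,\qquad G=\sum_{i\in\mathcal L}a_i^2\,\mathbb EW_i^2.$$

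**Lemma 2.** Every rule has the following properties.

1. $V_{\mathcal A}$ is superadditive over disjoint sets. Moreover, $\mathbb EQ+V_{\mathcal L}\le V$ and $\mathbb E\Lambda(Z)\le V$.
2. Pointwise, $\Lambda(Z)\le\sum_{\mathcal H}y_i^2\le2Q$ and $\Gamma(Z)\le\kappa\sqrt Q$.
3. $b_{\max}\le\mathbb ET$, $B\le\mathbb E[TZ]$, and $A^2\le G\,\mathbb EZ$.
4. Pointwise, $\sum_{\mathcal L}a_i^2\le\sum_iy_i^2$. Consequently, $G\le\sum_{\mathcal L}a_i^2+V_{\mathcal L}\le2V$.
5. If $\Pr(\mathcal E)=q\le1/4$ and $\mathbb E[W_i1_{\mathcal E}]\ge1/2$ for all $i\in\mathcal A$, then $a(\mathcal A)^2\le16qV_{\mathcal A}$.
6. If the rule is IP and $a_i\ge c>0$ on $\mathcal A$, then $\mathbb E|\mathcal A\setminus\mathcal S|^2\le v+v^2$, where $v=V/c^2$.

*Proof.* 1) Multiplying the vectors in each set by an independent random sign removes the cross terms, which proves superadditivity. Independent signs and aligned vectors show, respectively, that $\mathbb E\sum_{\mathcal A}y_i^2$ and $\mathbb E(\sum_{\mathcal A}y_i)^2$ are at most $V_{\mathcal A}$. Since $y_i=-a_i$ outside $\mathcal S$, we have $\Lambda(Z)\le\sum_{\mathcal H}y_i^2$. The claims follow.

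2) The first chain uses $\lambda\le1/2$. For the second, write the indicator of $\mathcal H\setminus\mathcal S$ as $(1\pm1)/2$ and apply Cauchy–Schwarz twice:
$$\Gamma(Z)\le\Big|\sum_{\mathcal H\setminus\mathcal S}y_i\Big|\le\frac12\Big|\sum_{\mathcal H}y_i\Big|+\frac12\sqrt{K\sum_{\mathcal H}y_i^2}\le\frac12\sqrt{\frac1\lambda+\frac K{1-\lambda}}\,\sqrt Q=\kappa\sqrt Q.$$

3) These follow from $\mathbb E|W_i|\ge1$, $|\mathcal S\cap\mathcal L|\le Z$ and Cauchy–Schwarz.

4) At least $N-K$ devices are unscheduled, and $\mathcal L$ contains the $N-K$ smallest norms. Also, $\mathbb EW_i^2=1+\mathrm{Var}\,W_i$.

5) We have $a(\mathcal A)/4\le\mathbb E[1_{\mathcal E}\sum_{\mathcal A}y_i]\le\sqrt{qV_{\mathcal A}}$.

6) Let $X=\sum_{\mathcal A\setminus\mathcal S}1/p_i\ge|\mathcal A\setminus\mathcal S|$. Then $\mathbb EX=\sum_{\mathcal A}\mathrm{Var}\,W_i\le v$. Since $X+\sum_{\mathcal A}W_i$ is constant, equal vectors of norm $c$ give $\mathrm{Var}\,X\le v$. ∎

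Next we define a *base rule* with parameter $\delta\in(0,K]$. It is the IP rule obtained from Lemma 1 with
$$p_i=\begin{cases}1-\frac12\min\{1,(\delta-n+1)_+\},&i\in\mathcal H\text{ of rank }n,\\[2pt] \min\big\{1,\frac\delta4\big(\frac{a_i}A+\frac{b_i}B\big)\big\},&i\in\mathcal L.\end{cases}\tag{1}$$
The heavy probabilities sum to $K-\delta/2$, and the light ones to at most $\delta/2$.

**Lemma 3.** The base rule satisfies
$$V\le2\Lambda(\delta)+\frac{8A^2}\delta,\qquad \tau^2\le4b_{\max}^2+\frac{20B^2}{\delta+\delta^2}.$$

*Proof.* Let $\mathcal L'=\{i\in\mathcal L:p_i<1\}$. From (1),
$$\sum_{\mathcal H}a_i^2(1/p_i-1)\le\Lambda(\delta),\qquad\sum_{\mathcal L'}a_i^2/p_i\le4A^2/\delta.\tag{2}$$
Lemma 1 now bounds $V$. Outside $\mathcal L'$, all weights are at most $2$. The expected maximum of $b_i^2W_i^2$ over $\mathcal L'$ is at most $16B^2/\delta^2$, and also at most $\sum_{\mathcal L'}b_i^2/p_i\le4B^2/\delta$. Finally, $\min\{16/\delta^2,4/\delta\}\le20/(\delta+\delta^2)$. ∎

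### B. Main Result

**Theorem 1.** There is an absolute constant $C_0$ such that, for every $K\ge2$ and every dimension $D$,
$$\max_{1\le m<K}\frac{m+\sqrt{(K-1)m(K-m)}}K\ \le\ \Pi_K\ \le\ \min\Big\{\kappa+\frac{C_0}{\sqrt K},\ 7\kappa+32\Big\},\tag{3}$$
where $m$ is an integer. The left side equals $\kappa$ when $K$ is a perfect square, and is $\kappa-O(K^{-3/2})$ in general. Hence
$$\Pi_K=\frac{1+\sqrt K}2+O(K^{-1/2}).$$
The lower bound holds already with $N=2K$ and all $b_i$ equal.

*Proof.* See Appendices A and B. ∎

Parts 2 and 6 of Lemma 2 explain the gap. Devices that need strong noise amplification should transmit together, since the amplification is then paid for once. Such a burst displaces $m$ heavy devices. Under IP weights, the missing gradients can add coherently, giving a squared error of order $m^2$. For $m$ near $K/2$, displacing a random subset and amplifying the survivors reduces this to order $m$. An IP rule cannot amplify the survivors, because each device has only one nonzero weight.

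## IV. Burst Scheduling

### A. Scheduler Design

Let $\mathcal J=\{1,\dots,\lfloor\log_2K\rfloor\}$. A burst of type $j\in\mathcal J$ has $2^{j-1}$ slots and occurs with probability $q_j$. On average, light device $i$ delivers a fraction $w_{ij}$ of its gradient in such bursts, and a fraction $w_{i0}$ through the base rule. Define
$$A_j=\sum_{\mathcal L}a_iw_{ij},\qquad B_j=\sum_{\mathcal L}b_iw_{ij},\qquad\beta_j=\max\Big\{2^{-j}B_j,\ \max_{i\in\mathcal L}b_iw_{ij}\Big\}.$$
We choose the parameters from the following problem:
$$\begin{aligned}(\mathrm P):\quad\min_{\delta,q,w}\quad&\Phi=b_{\max}^2+\Lambda(\delta)+\frac{A^2}\delta+\frac{B_0^2}{\delta+\delta^2}+\sum_{j\in\mathcal J}\Big[q_j\Lambda(2^j)+\frac{A_j^2+\beta_j^2}{q_j}\Big]\\ \text{s.t.}\quad&0<\delta\le K,\quad q,w\ge0,\quad\sum_{j\in\mathcal J}q_j\le1,\quad\sum_{j\in\{0\}\cup\mathcal J}w_{ij}=1\ \ (i\in\mathcal L).\end{aligned}$$

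**Algorithm 1: Burst scheduling at a feasible point of (P)**

1. Draw a set by the base rule (1), with $b_i$ replaced by $b_iw_{i0}$ on $\mathcal L$ and $B$ by $B_0$. Give each drawn device the weight $w_{i0}/p_i$, where $w_{i0}=1$ on $\mathcal H$. Pad the set to size $K$ with devices of weight zero.
2. Independently choose type $j$ with probability $q_j$. With the remaining probability, output the current weights and stop.
3. Pair up the $2^j$ devices of the set with the smallest norms $a_i$. In each pair, use an independent fair coin to drop one device, and double the weight of the other.
4. Independently draw at most $2^{j-1}$ light devices by Lemma 1, with
$$p_{ij}=\frac{b_iw_{ij}}{4\beta_j}+\frac{a_iw_{ij}}{2A_j}.$$
Add $w_{ij}/(q_jp_{ij})$ to the weight of each drawn device, and output the weights.

Step 4 is feasible because $p_{ij}\le3/4$ and $\sum_ip_{ij}\le2^{j-2}+1/2\le2^{j-1}$.

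### B. Optimality Analysis

Let $\Phi^\star$ be the infimum of (P). Let $\Phi_0^\star$ be its infimum without bursts, that is, with $q=0$ and all $w_{i0}=1$.

**Theorem 2.** Algorithm 1 is a rule with risk at most $100\,\Phi$. On every instance,
$$\frac{\Phi^\star}{49}\le R^\star\le100\,\Phi^\star,\qquad\frac{\Phi_0^\star}5\le R^{\rm IP}\le20\,\Phi_0^\star.$$

*Proof.* See Appendix C. ∎

Thus, up to constants, compensated bursts account for the entire advantage of general rules, including those with negative weights.

For fixed $\delta$, (P) is a second-order cone program of size $O(N\log K)$. Rounding $\delta\ge1$ down to a power of two costs a factor of at most four. On $\delta\le1$, replacing $\delta+\delta^2$ by $\delta$ costs a factor of at most two and gives one cone program in all variables. Hence $O(\log K)$ cone programs yield a scheduler within an absolute constant factor of $R^\star$.

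**Remark 3.** Suppose the heavy norms all equal $c$, the constraint on $\sum_jq_j$ is slack, and $\beta_j=2^{-j}B_j$. Optimizing $q_j$ makes the cost of type $j$ equal to $2c(2^jA_j^2+2^{-j}B_j^2)^{1/2}$. The best burst size for a group is thus of the order of its noise-to-signal amplitude ratio $B_j/A_j$.

Conversely, Lemmas 2 and 3 with $\delta=\mathbb EZ$ give $R^{\rm IP}\le(18+40B^2/A^2)R^\star$. A large gain therefore requires light devices whose signals lie well below the noise.

## V. Numerical Examples

The table evaluates the lower bound in (3). No simulation is involved.

| $K$ | 4 | 9 | 10 | 25 | 100 |
|---|---|---|---|---|---|
| Best burst size $m$ | 3 | 6 | 7 | 15 | 55 |
| Lower bound on $\Pi_K$ | 1.5 | 2 | 2.07 | 3 | 5.5 |

For a specific instance, take $K=100$ and $N=200$, with heavy norms $1$, light norms $10^{-6}$ and all $b_i=0.005$. Inequality (4) below gives $R^{\rm IP}>0.75$. The rule of Appendix A with $m=55$ doubles the weights of the survivors, bursts with probability $1/1100$, and has risk below $0.185$.

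## VI. Conclusions and Future Works

Inverse-probability reweighting can lose a factor of $(1+\sqrt K)/2+o(1)$ over the air, and no more. Compensated bursts remove this loss up to an absolute constant on every instance.

Our results concern one round of unbiased linear aggregation under a hard device budget, and we have not measured their effect on training. The constants in Theorem 2 are not optimized, and the constant $C_0$ from our proof is very large. It remains open whether $\Pi_K\le(1+\sqrt K)/2$ holds for every $K$.

## Appendix A: Proof of the Lower Bound in Theorem 1

Take $N=2K$, heavy norms $1$, light norms $b^2$, and all $b_i=b$. Then $B=Kb$. Fix $K$ and $1\le m<K$, and let $b\to0$.

For any IP rule, parts 3 and 6 of Lemma 2 give
$$B^2\le\tau^2\,\mathbb EZ^2\le\tau^2V(1+V)\le R^2(1+R)/4.\tag{4}$$
Thus $R^{\rm IP}\ge(2-o(1))B$.

Now set
$$s=\sqrt{\frac{m(K-m)}{K-1}},\qquad\gamma=\frac K{K-m+s},\qquad q=\frac B{m\gamma s}.$$
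With probability $q$, run a burst. It schedules $K-m$ uniformly chosen heavy devices with weight $\gamma$, and $m$ uniformly chosen light devices with weight $K/(mq)$. Otherwise, schedule all of $\mathcal H$ with weight
$$\frac{1-q\gamma(K-m)/K}{1-q}=1+O(q).$$
This is an unbiased rule. The choice of $\gamma$ is the minimax shrinkage of Hodges and Lehmann [19], applied within a burst.

Given a burst, the vector $(W_i-1)_{i\in\mathcal H}$ has mean $-(\gamma s/K)\mathbf 1$ and covariance $(\gamma^2s^2/K)(\mathbf I-\mathbf 1\mathbf 1^\top/K)$. Its second-moment matrix is therefore $(\gamma^2s^2/K)\mathbf I$. It follows that
$$V_{\mathcal H}\le q\gamma^2s^2+O(b^2),\qquad V_{\mathcal L}\le\frac{A^2}q=O(b^3),\qquad\tau^2\le\frac{B^2}{m^2q}+O(b^2).$$
Since $\sqrt V\le\sqrt{V_{\mathcal H}}+\sqrt{V_{\mathcal L}}$, we obtain $R^\star\le(2+o(1))B\gamma s/m$. Hence
$$\Pi_K\ge\frac m{\gamma s}=\frac{m+\sqrt{(K-1)m(K-m)}}K.$$

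With $m=K(1+u)/2$, this equals $\frac12\big(1+u+\sqrt{(K-1)(1-u^2)}\big)$. Its maximum is $\kappa$, at $u=K^{-1/2}$, where $m$ is an integer if $K$ is a square. In general, rounding $m$ changes $u$ by at most $1/K$. The second derivative is $O(\sqrt K)$ there, so the loss is $O(K^{-3/2})$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 1

Fix any rule, with risk $R=V+\tau^2$. We construct IP rules to compete with it.

### A. A First Bound

For $\ell>0$, let $\delta=\delta(\ell)$ be the largest number in $(0,K]$ with $\Lambda(\delta)\le\ell$. Then
$$\text{all but at most }\delta\text{ heavy devices have }a_i^2\ge\ell/\delta.\tag{5}$$
This is trivial if $\delta=K$. Otherwise it follows from $\ell=\Lambda(\delta)\le\delta c_{\lceil\delta\rceil}^2$. By (5), every integer $0\le z\le K$ satisfies
$$z\le\delta\big(1+\Lambda(z)/\ell\big),\qquad z\le\delta+\Gamma(z)\sqrt{\delta/\ell}.\tag{6}$$
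Lemma 2 gives $\mathbb E[T\Gamma(Z)]\le\kappa\,\mathbb E[T^2+Q]/2\le\kappa R/2$. Combining Lemma 2 with (6),
$$A^2/\delta\le2V(1+V/\ell),\qquad B\le\delta\tau+\tfrac12\kappa R\sqrt{\delta/\ell}.\tag{7}$$
By Cauchy–Schwarz, $B^2/(\delta+\delta^2)\le\tau^2+\kappa^2R^2/(4\ell)$. Lemma 3 now yields
$$R^{\rm IP}\le2\ell+24R+(16+5\kappa^2)R^2/\ell.$$
Taking $\ell=2\kappa R$ proves $\Pi_K\le7\kappa+32$.

It therefore suffices to prove the other bound for large $K$. Put $k=160$, and assume $\kappa\ge16k$, so that $K>5k$. Take $\ell=\kappa R/4$ in (7), and use $(x+y)^2\le2x^2+2y^2$. Lemma 3 gives
$$R^{\rm IP}\le\Big(\frac\kappa2+108+\frac{40\kappa}{1+\delta}\Big)R.$$
If $\delta\ge k$, this is at most $\kappa R$, and we are done. Otherwise $\Lambda(k)>\kappa R/4$. Writing $c=c_{5k}$, we may thus assume
$$4kc^2>\kappa R.\tag{8}$$

### B. An IP Rule With the Exact Constant

**Lemma 4.** Let $\mathcal P$ consist of $n\ge4$ devices with $a_i\le c$. Let $\mathcal G$ be a disjoint set such that
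$$a(\mathcal G)+b(\mathcal G)\le\Sigma\le nc,\qquad a_i+b_i\le\Sigma/n\quad(i\in\mathcal G).$$
Then some IP rule on $\mathcal P\cup\mathcal G$ with budget $n$ has risk at most $2c\Sigma+7c\,a(\mathcal G)+4b_{\max}^2$.

*Proof.* If $\mathcal G$ is empty, schedule $\mathcal P$. Otherwise, put $t=c+\Sigma/n\le2c$ and $\epsilon=\Sigma/(nt)\le1/2$. Then $1-\epsilon=c/t$ and $n\epsilon(1-\epsilon)t^2=c\Sigma$.

Drop each device of $\mathcal P$ independently with probability $\epsilon$. If $F$ devices are dropped, draw at most $F$ devices from $\mathcal G$ by Lemma 1, with probabilities $F(a_i+b_i)/\Sigma$. The unconditional probabilities on $\mathcal G$ are $p_i=(a_i+b_i)/t$. Use IP weights.

Condition on the dropped set. The expected conditional variance of the aggregate is at most $2\sum_{\mathcal G}a_i^2/p_i\le4c\,a(\mathcal G)$. Dropping $l\in\mathcal P$ shifts the conditional mean by $t(\sum_{\mathcal G}\mathbf x_i/\Sigma-\mathbf x_l/c)$. By independence, the variance of the conditional mean is at most
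$$c\Sigma\big(1+a(\mathcal G)/\Sigma\big)^2\le c\Sigma+3c\,a(\mathcal G).$$

The distortion is at most $4b_{\max}^2+t^2\Pr(F\ge1)$. For $u=1-\epsilon\ge1/2$,
$$1+u+u^2+u^3-4u=(1-u)(1-2u-u^2)\le0.$$
Thus $\Pr(F\ge1)=\epsilon\sum_{j=0}^{n-1}u^j\le n\epsilon u$, and $t^2\Pr(F\ge1)\le c\Sigma$. ∎

### C. Separating the Large Bursts

Let $\nu\ge10k$ be a threshold to be chosen. Put $\mathcal E=\{Z\ge\nu\}$, $q=\Pr(\mathcal E)$, and
$$R_1=\mathbb E[(Q+T^2)1_{\mathcal E}],\qquad R_0=R-R_1.$$
By Lemma 2(1), $R_0\ge\mathbb E[(Q+T^2)1_{\mathcal E^c}]+V_{\mathcal L}$. From now on, let
$$\ell=\sqrt\nu\,R_0+R/\sqrt\nu,$$
so that $R_0\le\ell$ and $R_0R\le\ell^2$.

On $\mathcal E$, we have $2Q\ge\Lambda(Z)\ge(Z-5k)c^2\ge\nu c^2/2$. Hence $qc^2\le4R/\nu$, and (8) gives $q\le1/\nu$.

Let $Z'=Z$ on $\mathcal E^c$ and $Z'=1$ on $\mathcal E$. We claim that
$$b_{\max}^2\le(\mathbb ET)^2\le2\ell,\qquad G\le4R_0,\qquad\mathbb E[T\Gamma(Z')]\le\ell.\tag{9}$$

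- Splitting the expectation over $\mathcal E$ and $\mathcal E^c$ gives $(\mathbb ET)^2\le2R_0+2qR\le2\ell$.
- Integrating Lemma 2(4) over $\mathcal E^c$ gives $(1-q)\sum_{\mathcal L}a_i^2\le2R_0$. Thus $G\le8R_0/3+R_0$.
- On $\mathcal E^c$, we have $\Gamma(Z')^2\le Z\Lambda(Z)\le2\nu Q$. On $\mathcal E$, we have $\Gamma(Z')^2\le c^2\le4Q/\nu$. The last claim follows from $2T\sqrt Q\le T^2+Q$.

Put $\theta=\mathbb E[TZ']$ and $\mathcal L_1=\{i\in\mathcal L:\mathbb E[W_i1_{\mathcal E}]\ge1/2\}$. Lemma 2(5) gives
$$c\,a(\mathcal L_1)\le8R/\sqrt\nu\le8\ell.\tag{10}$$
A light device is scheduled only when $Z'\ge1$, so $b_i\le\theta$ on $\mathcal L$. The devices of $\mathcal L\setminus\mathcal L_1$ satisfy $\mathbb E[W_i1_{\mathcal E^c}]>1/2$, so $b(\mathcal L\setminus\mathcal L_1)\le2\theta$. Finally, applying $Z\le5k+\Gamma(Z)/c$ and Lemma 2(2) on $\mathcal E$ gives
$$B\le\mathbb E[TZ]\le5k\theta+\frac{\kappa R_1}{2c}.$$

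Remove devices from $\mathcal L_1$ one at a time until the remaining $b_i$ sum to at most $\kappa R_1/(2c)$. The removed $b_i$ sum to at most $(5k+1)\theta$. Then remove the $4k$ remaining devices with the largest $a_i+b_i$, or all of them if fewer remain. Call the resulting set $\mathcal G$. We have
$$b(\mathcal L\setminus\mathcal G)\le(9k+3)\theta.\tag{11}$$

Let $\mathcal P$ consist of the heavy devices of ranks $k+1,\dots,5k$, and put $\Sigma=\kappa R_1/(2c)+a(\mathcal L_1)$. By (10) and (8), $c\Sigma\le\kappa R<4kc^2$. The two removal steps ensure the other hypotheses of Lemma 4 with $n=4k$. By (9) and (10), there is an IP rule on $\mathcal P\cup\mathcal G$ with budget $4k$ and risk at most
$$\kappa R_1+80\ell.\tag{12}$$

### D. The Remaining Devices

The other devices form an instance with budget $K-4k$, heavy set $\mathcal H\setminus\mathcal P$, and nonempty light set $\mathcal L\setminus\mathcal G$. Let $d$ be the value of $\delta(\ell)$ for this instance.

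Among the $z$ heavy devices of lowest rank, at least $z/5$ lie outside $\mathcal P$. Applying (6) to those devices in the smaller instance gives, in terms of the original $\Lambda$ and $\Gamma$,
$$Z\le5d\big(1+\Lambda(Z)/\ell\big),\qquad Z'\le5\big(d+\Gamma(Z')\sqrt{d/\ell}\big).$$
Together with Lemma 2 and (9), these imply
$$\frac{A^2}d\le20R_0\Big(1+\frac R\ell\Big)\le40\ell,\qquad\frac{\theta^2}{d+d^2}\le\frac{25\ell(\sqrt2\,d+\sqrt d)^2}{d+d^2}\le75\ell.$$
By (9), (11) and Lemma 3, the base rule of the smaller instance has risk at most an absolute constant times $\ell$.

Run this rule independently of the rule in (12). The combination is an IP rule with budget $K$, and its risk is at most the sum of the two risks. Thus, for an absolute constant $C$ that does not depend on $\nu$,
$$R^{\rm IP}\le\kappa R_1+C\sqrt\nu\,R_0+CR/\sqrt\nu.$$
Choose $\nu=(\kappa/C)^2$, which is at least $10k$ for large $K$. Then $R^{\rm IP}\le(\kappa+C^2/\kappa)R$. Taking the infimum over rules completes the proof. ∎

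## Appendix C: Proof of Theorem 2

### A. Upper Bounds

Let $U$ be the weights after Step 1 of Algorithm 1. Let $U'$ be the weights after Step 3, and $U''$ those added in Step 4. Without a burst, $U'=U$ and $U''=0$.

The output $W=U'+U''$ has at most $K$ nonzero entries, and $\mathbb EW_i=1$. The vectors $U$ and $U''$ are independent. The difference $U'-U$ is centered given everything except the coins of Step 3. The variances of these three parts therefore add, and we bound each in turn.

- By Lemma 3, $U$ contributes at most $2\Lambda(\delta)+8A^2/\delta$.
- Given type $j$, the part $U'-U$ contributes at most $2\,\mathbb E\sum a_i^2U_i^2$, summed over the paired devices. The $n$-th smallest norm in any $K$-set is at most $c_n$, and $U_i\le2$ outside $\mathcal L'$. By (2), this contribution is at most $8\Lambda(2^j)+8A^2/\delta$.
- By Lemma 1, $U''$ contributes at most $\sum_j(A_j^2+2\sum_ia_i^2w_{ij}^2/p_{ij})/q_j\le5\sum_jA_j^2/q_j$.

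In a burst of type $j$, we have $b_iU_i''\le4\beta_j/q_j$. Since $U'\le2U$ and $(2x+y)^2\le5(x^2+y^2)$, Lemma 3 gives
$$\tau^2\le5\Big(4b_{\max}^2+\frac{20B_0^2}{\delta+\delta^2}+16\sum_j\frac{\beta_j^2}{q_j}\Big).$$
Hence $R\le100\,\Phi$. The bound $R^{\rm IP}\le20\,\Phi_0^\star$ follows directly from Lemma 3.

### B. Lower Bound for All Rules

Given a rule, we construct a feasible point of (P). Set $\delta=\mathbb EZ$, which is positive because light devices must sometimes be scheduled. By Lemma 2 and Jensen's inequality,
$$b_{\max}^2+\Lambda(\delta)+A^2/\delta\le\tau^2+3V.\tag{13}$$

Let $j_0\ge1$ be the least integer with $2^{j_0}\ge4\delta$. Types $1\le j<j_0$ are unused, with $q_j=w_{ij}=0$. Put $\mathcal E_0=\{Z<2^{j_0}\}$. For $j\ge j_0$ in $\mathcal J$, put
$$\mathcal E_j=\{2^j\le Z<2^{j+1}\},\qquad\pi_j=\Pr(Z\ge2^j),\qquad q_j=\sum_{l\ge j}\pi_l.$$
Markov's inequality gives $\pi_j\le1/4$ and $\sum_jq_j\le4\delta/2^{j_0}\le1$. Using $\Lambda(z/2)\le\Lambda(z)/2$ to sum two geometric series,
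$$\sum_jq_j\Lambda(2^j)\le2\sum_l\pi_l\Lambda(2^l)\le4\,\mathbb E\Lambda(Z)\le4V.\tag{14}$$

For $i\in\mathcal L$, let $u_{ij}=\mathbb E[|W_i|1_{\mathcal E_j}]$, so that $\sum_ju_{ij}\ge1$. Let $l(i)$ be the first index at which the partial sum reaches $1/2$. Set
$$w_{ij}=\frac{u_{ij}}{\sum_{l\le l(i)}u_{il}}\quad\text{for }j\le l(i),$$
and $w_{ij}=0$ otherwise. Then $w_{ij}\le2u_{ij}$. It follows that $B_0\le2\,\mathbb E[TZ1_{\mathcal E_0}]$ and, for $j\ge j_0$, that $\beta_j\le4\,\mathbb E[T1_{\mathcal E_j}]$. We also have $\mathbb E[Z^21_{\mathcal E_0}]\le2^{j_0}\delta\le8(\delta+\delta^2)$ and $\Pr(\mathcal E_j)\le q_j$. Cauchy–Schwarz therefore gives
$$\frac{B_0^2}{\delta+\delta^2}\le32\tau^2,\qquad\sum_j\frac{\beta_j^2}{q_j}\le16\tau^2.\tag{15}$$

For $l\ge j_0$, let $\mathcal G_l=\{i:l(i)=l\}$. Its members satisfy $\mathbb E[W_i1_{\{Z\ge2^l\}}]>1/2$. By Lemma 2(5), $a(\mathcal G_l)^2\le16\pi_lV_{\mathcal G_l}$.

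Write $A_{lj}=\sum_{i\in\mathcal G_l}a_iw_{ij}$. For $j\ge j_0$, we have $A_j=\sum_{l\ge j}A_{lj}$, and also $\sum_jA_{lj}\le a(\mathcal G_l)$. By Cauchy–Schwarz and superadditivity,
$$\sum_{j\ge j_0}\frac{A_j^2}{q_j}\le\sum_{j\ge j_0}\sum_{l\ge j}\frac{A_{lj}^2}{\pi_l}\le\sum_{l\ge j_0}\frac{a(\mathcal G_l)^2}{\pi_l}\le16V.\tag{16}$$
Adding (13)–(16) yields $\Phi\le23V+49\tau^2\le49R$.

### C. Lower Bound for IP Rules

Given an IP rule, take $\delta=\delta(V)$ as in Appendix B. Here $V>0$ by Lemma 2(4). Since $\Lambda(\mathbb EZ)\le V$, we have $\delta\ge\mathbb EZ$, and hence $A^2/\delta\le2V$.

Apply Lemma 2(6) to the heavy devices with $a_i^2\ge V/\delta$. By (5), at most $\delta$ heavy devices are excluded, so
$$\mathbb EZ^2\le2\delta^2+2(\delta+\delta^2)\le4(\delta+\delta^2).$$
Thus $B^2/(\delta+\delta^2)\le4\tau^2$, and $\Phi_0^\star\le3V+5\tau^2\le5R$. ∎
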